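# Bayesian Persuasion with Recourse That Always Works

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse recommendation is normally a promise: a decision subject who follows it will be accepted. Recommendations produced by Bayesian persuasion are only worth following in expectation, and may ask for a costly action that the decision maker knows will end in rejection. We ask what it costs to restore the promise. In our setting the assessment rule is hidden, monotone and linear. The subject can improve any combination of features at a norm or separable convex cost, and the decision maker values the subject's effort.

We show that for every finite prior under which affordable recourse exists, recommendations that never fail retain a $2\sqrt2-2\approx0.83$ fraction of the optimal effort. This constant is exact. We then give polynomial-time policies that never fail, are exactly incentive-compatible, and obtain $1/2$ of the optimal effort. The fraction rises to $1-1/e$ when one affordable action satisfies every possible rule. Both factors are NP-hard to improve, even for policies that are allowed to fail. Our algorithms extend to arbitrary priors given by samples.

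## 1 Introduction

Lenders, employers and universities often assess people with models that they cannot publish. They may still tell a decision subject what to change. The basic requirement on such *algorithmic recourse* is *validity*: making the change should produce a favorable decision (Wachter et al., 2017; Ustun et al., 2019).

Harris et al. (2022) model recourse under a secret rule as Bayesian persuasion. They show that well-chosen recommendations can be far more valuable to the decision maker than either silence or full disclosure. Their recommendations need not be valid, however. A bank using their optimal policy may advise an applicant to pay off debt while knowing that the loan will be refused anyway. Following the advice is rational, but it does not give the applicant recourse in the usual sense.

Full disclosure restores validity and gives up the gains from persuasion. This leads to our question: *how much of the power of persuasion remains if every recommendation has to work?*

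We study it in the setting of Figure 1. Harris et al. allow arbitrary preferences over a finite menu of actions. We let the subject combine improvements freely, and we consider a decision maker who values effort, such as a bank that prefers more debt repaid to less.

> **Interaction protocol with valid recourse**
> 1. Both parties share a prior over the assessment rule.
> 2. The decision maker commits to a signaling policy and then learns the rule.
> 3. The policy recommends an action *that this rule accepts*.
> 4. The subject updates their belief, takes any action they like, and is assessed.

*Figure 1: The protocol of Harris et al., with a guarantee added in step 3.*

**Our contributions.**

1. We determine the price of validity. Valid policies retain a $2\sqrt2-2$ fraction of the optimal effort, whatever the numbers of features and rules. An example with two of each shows that the constant is tight (Section 3).
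2. We give efficient valid policies with approximation factor $1/2$ in general, and $1-1/e$ when all rules can be satisfied at once at an affordable cost. Up to an additive $\epsilon$, they need only $O(d/\epsilon^2)$ samples from the prior, where $d$ is the number of features (Section 4).
3. We prove that both factors are optimal unless P = NP, with or without validity. In the worst case, an efficient decision maker therefore gains nothing from advice that can fail (Section 4).

### 1.1 Related work

**Persuasion about an unknown classifier.** Harris et al. (2022) give an additive approximation scheme, adapted from Dughmi and Xu (2021). It is approximately incentive-compatible, does not ensure validity, and takes time polynomial in the number of actions. Once features can be changed together, even a coarse grid of actions has exponential size. Cohen et al. (2024) let a learner who cares about accuracy publish a set containing the true classifier, and they study the complexity of the subject's response. To our knowledge, no earlier work bounds the cost of validity in persuasion.

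**Algorithmic recourse.** Olckers and Walsh (2023) and Chen et al. (2025) ask when a decision maker wants to offer recourse at all. We require recourse to be offered and ask how much effort it can induce.

**Bayesian persuasion.** The model is due to Kamenica and Gentzkow (2011). Ely and Szydlowski (2020) maximize effort against an unknown one-dimensional threshold. Babichenko et al. (2021) study general constraints on posteriors, and Zhang et al. (2023) study an ex post constraint that protects the sender.

For combinatorial action sets, Fujii and Sakaue (2021) show that every constant approximation factor is NP-hard under several matroid and path constraints. Their algorithms need a constant number of states or a weaker notion of obedience. Ours need neither.

**Techniques.** We borrow several ideas.

- Obtaining core cost shares from dual prices goes back to Owen (1975).
- Peeling posteriors off a prior until a state is exhausted follows Bergemann et al. (2015).
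- Averaging over thresholds, and the resulting factor $1-1/e$, are familiar from prize-collecting problems (see Geunes et al., 2011).
- We use an approximate separation oracle as in Jain et al. (2003), and hide the true state among samples as in Dughmi and Xu (2021).
- Reductions from Label Cover to systems of linear inequalities go back to Arora et al. (1997).

## 2 Setting and background

A decision subject chooses an action $a\in\mathcal A=[0,1]^d$. Coordinate $a_j$ records how far feature $j$ is moved in its favorable direction. A linear assessment rule $(w,b)$ *accepts* $a$ if $w^\top a\ge b$, where $b$ absorbs the subject's initial features. The rule is drawn from a common prior $\pi$. Until Corollary 4.4, the prior has finite support $\{(w_i,b_i):i\in N\}$, where $N=\{1,\dots,n\}$.

Action $a$ costs

$$c(a)=\max_{g\in G}g^\top a+\sum_{j=1}^d\phi_j(a_j).$$

Here $G\subseteq\mathbb R^d_{\ge0}$ is nonempty, compact and convex. Each $\phi_j:\mathbb R\to\mathbb R$ is convex and is nonnegative on $[0,1]$, with $\phi_j(0)=0$. This class includes every weighted $\ell_p$ norm and every weighted sum of squares.

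The subject receives $1$ if accepted, and pays $c(a)$. The $\pm1$ payoffs of Harris et al. are equivalent after halving costs. The decision maker receives the *effort* $u_{dm}(a)=c(a)$.

**Assumption 2.1.** Every rule has $w_i\ge0$ and accepts some action of cost at most $1$.

The first condition says that the favorable direction of each feature is common knowledge. The second is necessary for valid recourse, since no subject pays more than $1$.

For $S\subseteq N$, let $a_S$ be a cheapest action accepted by all rules in $S$, and write $C(S)=c(a_S)$. Such an action exists because every rule accepts $(1,\dots,1)$. The function $C$ is monotone and $C(\emptyset)=0$. We call $S$ *affordable* if $C(S)\le1$.

A subject with belief $\mu$ minimizes the *loss* $c(a)+\mu(\{i:i\text{ rejects }a\})$. A minimizer is a *best response*, and the minimum loss is

$$\Phi(\mu)=\min_{T\subseteq N}\{C(T)+\mu(N\setminus T)\}\le1.\tag{1}$$

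### 2.1 Persuasion with valid recourse

**Definition 2.2 (Signaling policy).** A signaling policy maps the realized rule to a random recommended action $\sigma$. It is *Bayesian incentive-compatible* (BIC) if $\sigma$ is almost surely a best response to the posterior given $\sigma$.

**Definition 2.3 (Validity).** A policy is *valid* if the realized rule accepts $\sigma$ with probability one.

Let $\mathrm{OPT}$ be the supremum of $\mathbb E[c(\sigma)]$ over BIC policies, and let $\mathrm{VAL}$ be the supremum over valid BIC policies. Effort is at most loss, and the subject can secure expected loss $\Phi(\pi)$ by ignoring the recommendation. Hence

$$\mathrm{VAL}\le\mathrm{OPT}\le\Phi(\pi).\tag{2}$$

Call a belief $\nu$ *safe* if it has a best response that every rule in its support accepts. This response costs exactly $\Phi(\nu)$. Each point mass $\delta_i$ is safe by Assumption 2.1.

Suppose $\pi=\sum_\nu\alpha_\nu\nu$ is a mixture of safe beliefs. Under rule $i$, recommend the response attached to $\nu$ with probability $\alpha_\nu\nu_i/\pi_i$. This policy is valid and BIC. Thus, for any finite family $\mathcal F$ of safe beliefs containing the point masses, a valid BIC policy attains

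$$\max_{\alpha\ge0}\Big\{\sum_{\nu\in\mathcal F}\alpha_\nu\Phi(\nu):\sum_{\nu\in\mathcal F}\alpha_\nu\nu=\pi\Big\}
=\min_{y\in\mathbb R^n}\big\{y^\top\pi:\ y^\top\nu\ge\Phi(\nu)\ \ \forall\nu\in\mathcal F\big\}.\tag{VAL-LP}$$

The equality is linear programming duality.

## 3 Characterizing the utility loss from validity

Valid persuasion can be far better than either baseline. The following instance of the example of Harris et al. shows this. Take one feature with $c(a)=\epsilon a$. With probability $\epsilon/2$ the rule requires $a=1$, and otherwise it accepts everything. Silence induces no effort, and full disclosure induces $\epsilon^2/2$. Pooling the strict rule with enough of the lenient one induces $a=1$ with probability $\epsilon/2+(1-\epsilon)/2=1/2$. This valid policy has effort $\epsilon/2$.

Validity is not free, though. Consider two features and two rules, where rule $i$ accepts exactly when $a_i=1$. For $0<\epsilon\le p<1$, let

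$$\pi=(p,1-p),\qquad c(a)=pa_1+(1-p+\epsilon)a_2.$$

**Proposition 3.1.** In this example, $\mathrm{OPT}\ge p$ and $\mathrm{VAL}=p^2+(1-p)(1-p+\epsilon)$.

*Proof.* Under the prior, $(0,0)$ and $(1,0)$ have loss $1$, while $(0,1)$ and $(1,1)$ have loss $1+\epsilon$. So always recommending $(1,0)$ is BIC. An action accepted by both rules costs more than $1$. A valid BIC recommendation therefore reveals the rule, and the subject takes the cheapest action that it accepts. ∎

At $p=1/\sqrt2$, the resulting upper bound on $\mathrm{VAL}/\mathrm{OPT}$ tends to $2\sqrt2-2$ as $\epsilon\to0$. Our first main result is that no instance is worse.

**Theorem 3.2 (Price of validity).** In every instance, $\mathrm{VAL}\ge(2\sqrt2-2)\,\mathrm{OPT}$.

The proof uses two sources of safe beliefs. The first is conditioning on acceptance.

**Lemma 3.3.** Let $a$ be a best response to $\mu$, and let $A$ be the set of rules that accept it. If $\mu(A)>0$, then $a$ is a best response to $\mu(\cdot\mid A)$, which is therefore safe.

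*Proof.* Let $a'$ be any action, and let $R'$ be the set of rules in $A$ that reject it. Then $c(a)+\mu(N\setminus A)\le c(a')+\mu(R')+\mu(N\setminus A)$. Hence $c(a)\le c(a')+\mu(R'\mid A)$. ∎

The second is to divide the cost of an action among the rules that make it necessary, and to use the shares as probabilities.

**Lemma 3.4 (Cost shares).** For every $S\subseteq N$ there is a vector $\xi^S\ge0$, supported on $S$, such that $\xi^S(S)=C(S)$ and $\xi^S(T)\le C(T)$ for all $T\subseteq S$. Consequently:

(i) $C(S\cup T)\le C(S)+C(T)$ for all $S,T\subseteq N$.

(ii) Every belief $\nu\ge\xi^S$ supported on $S$ is safe, with best response $a_S$.

We prove this in Appendix A. For an affordable set $S$ and a rule $i\in S$, it gives the safe *share belief*

$$\nu_{S,i}=\xi^S+(1-C(S))\,\delta_i.$$

A few share beliefs already constrain the dual of VAL-LP substantially. Given $y\in\mathbb R^n$, number the rules so that $y_1\le\dots\le y_n$, and put

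$$m=y_1,\qquad S_t=\{i:y_i\le m+t\}\quad(t\ge0).$$

The *tests* for $y$ are the following dual constraints, for each $i$: the constraint for $\delta_i$, and those for $\nu_{\{1,i\},1}$ and $\nu_{\{1,\dots,i\},1}$ whenever the corresponding set is affordable.

**Lemma 3.5.** Suppose $y$ passes its tests. Then $m\ge0$, and $C(S_t)\le m/(1-t)$ for $0\le t<1-2m$. Moreover, $y^\top\mu\ge\Phi(\mu)/2$ for every belief $\mu$.

*Proof sketch of Theorem 3.2.* Take $y$ satisfying the dual constraints of all safe beliefs. Suppose a best response to $\mu$ costs $\kappa$ and fails with probability $q$. By Lemma 3.3, the accepting rules contribute at least $(1-q)\kappa$ to $y^\top\mu$. If the rejecting rules contribute at least $q^2$, we recover the bound in the example. Otherwise, all rules outside a set of mass $q^2$ form an affordable set, and share beliefs inside it make up the shortfall. Appendix B proves the lemma and the theorem in full.

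**Remark 3.6.** Two features of our model are needed for any constant bound.

- *The objective.* If the decision maker values only $a_1$ in Proposition 3.1, valid policies retain a fraction $p$, which can be arbitrarily small. Steering subjects toward a particular feature can require advice that fails.
- *Combining improvements.* Suppose an action may change only one of the features $0,\dots,k$. Let rule $j$ require $a_j=1$, and let $c(a)=pa_0$. Give rule $0$ probability $2p$, and give each other rule probability $(1-2p)/k\le p$. Always recommending $a_0=1$ is BIC and yields $p$. Valid recommendations reveal the rule and yield only $2p^2$.

## 4 Computing a valid signaling policy

For running times, we assume that all data are rational, that $G$ is the convex hull of listed points, and that each $\phi_j$ is piecewise linear or quadratic. Then $a_S$ and $\xi^S$ come from primal and dual solutions of one linear or convex quadratic program, which is solvable in polynomial time (Kozlov et al., 1980).

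Our guarantees hold against $\Phi(\pi)$, which bounds $\mathrm{OPT}$ by (2). The first uses the tests of Lemma 3.5 as an approximate separation oracle.

**Theorem 4.1.** A valid BIC policy with effort at least $\Phi(\pi)/2$ can be computed in polynomial time.

We prove this in Appendix C. When $N$ is affordable, a direct algorithm does better. It treats each rule's prior probability as a budget. For one unit of time, it recommends the cheapest action that satisfies all rules with budget left, and charges each rule its cost share.

> **Algorithm 1** (for $C(N)\le1$)
> 1. Set $r=\pi$ and $\tau=0$.
> 2. For $k=1,2,\dots$, while $\tau<1$:
>    - Let $N_k=\{i:r_i>0\}$ and $\xi=\xi^{N_k}$.
>    - Let $\alpha_k$ be the minimum of $1-\tau$ and all ratios $r_i/\xi_i$ with $\xi_i>0$.
>    - Set $r\leftarrow r-\alpha_k\xi$ and $\tau\leftarrow\tau+\alpha_k$.
> 3. Let $\bar r=r/r(N)$, or $\bar r=0$ if $r=0$. Put $\nu_k=\xi^{N_k}+(1-C(N_k))\bar r$.
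> 4. Under rule $i$, recommend $a_{N_k}$ with probability $\alpha_k\nu_k(i)/\pi_i$.

**Theorem 4.2.** If $C(N)\le1$, Algorithm 1 runs in polynomial time and solves at most $n$ convex programs. It returns a valid BIC policy with effort at least $(1-1/e)\Phi(\pi)$.

*Proof.* Budget is spent at rate $C(N_k)\le1$, so $N_k$ is nonempty while $\tau<1$. Every round but the last exhausts a rule, so there are at most $n$ rounds. The numbers $\alpha_k$ solve a triangular linear system in the shares and prior probabilities, and hence have polynomial bit length.

Let $E(\tau)$ be the budget spent by time $\tau$, interpolated linearly within rounds. At termination,

$$r(N)=1-E(1)=\sum_k\alpha_k(1-C(N_k)).$$

If $r=0$, every $C(N_k)$ therefore equals $1$. In all cases, each $\nu_k$ is a belief and $\sum_k\alpha_k\nu_k=(\pi-r)+r=\pi$. The support of $\bar r$ lies in every $N_k$, so $\nu_k$ is safe by Lemma 3.4. The policy is thus valid and BIC, with effort $E(1)$.

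During round $k$, the rules outside $N_k$ have spent their entire budgets. By (1),

$$\Phi(\pi)\le C(N_k)+\pi(N\setminus N_k)\le E'(\tau)+E(\tau).$$

Multiplying by $e^\tau$ and integrating over $[0,1]$ gives $eE(1)\ge(e-1)\Phi(\pi)$. ∎

Neither factor can be improved, even by dropping validity. We prove the following in Appendix D.

**Theorem 4.3.** For every $\epsilon>0$, it is NP-hard to distinguish $\mathrm{VAL}\ge1-\epsilon$ from $\mathrm{OPT}\le\gamma+\epsilon$ in each of these cases:

(a) $\gamma=1/2$, and the cost is a maximum of linear functions.

(b) $\gamma=1-1/e$, the cost is linear, and $C(N)\le1$.

Finally, the algorithms do not need an explicit prior.

**Corollary 4.4.** Let $\Pi$ be any prior on rules satisfying Assumption 2.1. From $O(d/\epsilon^2)$ samples, one can implement in polynomial time an exactly valid, exactly BIC policy with effort at least $\mathrm{OPT}/2-\epsilon$. If some action of cost at most $1$ is accepted almost surely, the guarantee is $(1-1/e)\mathrm{OPT}-\epsilon$.

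*Proof.* Insert the true rule at a uniformly random position among $K-1$ independent samples. Run the relevant algorithm on the uniform distribution $\hat\pi$ over the list, and issue its recommendation for the true position. Given the list, that position is uniform. So the policy is valid and BIC even for a subject who sees the list, and hence for one who does not.

The rules rejecting a fixed action form a homogeneous halfspace in $\mathbb R^{d+1}$. These sets have VC dimension at most $d+1$. The expected largest gap between their empirical and true probabilities is therefore $O(\sqrt{d/K})$ (Vershynin, 2018, Theorem 8.3.23). Writing $\Phi(\Pi)$ for the infimum of the loss under $\Pi$, we get $\mathbb E\,\Phi(\hat\pi)\ge\Phi(\Pi)-O(\sqrt{d/K})$. The argument for (2) gives $\mathrm{OPT}\le\Phi(\Pi)$, and Theorems 4.1 and 4.2 finish the proof. ∎

## 5 Conclusion

A decision maker who values effort can promise that every recommendation works and lose at most a $3-2\sqrt2\approx17\%$ share of the optimum. The promise does not change the best approximation factor achievable in polynomial time. Some questions remain.

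**Special cases.** We have not determined the exact price of validity when $C(N)\le1$. Nor do we know whether $1/2$ is the best efficient factor for linear costs when $C(N)>1$.

**Unnecessary effort.** Valid advice may still ask for more than the true rule requires, and this is the source of the decision maker's gain. It would be useful to know how much of the gain survives a cap on that excess.

## A Proof of Lemma 3.4

Write $a^*=a_S$. The program defining $a^*$ has a finite convex objective and affine constraints, so the KKT conditions hold. They provide multipliers $\lambda_i\ge0$ for $i\in S$, and a vector $g\in G$ maximizing $g^\top a^*$. Put

$$p=\sum_{i\in S}\lambda_iw_i,\qquad c_j(t)=g_jt+\phi_j(t).$$

The conditions say that $\lambda_i(w_i^\top a^*-b_i)=0$ for every $i\in S$, and that

$$c_j(t)\ge c_j(a_j^*)+p_j(t-a^*_j)\qquad\text{for all }j\text{ and }t\in[0,1].\tag{3}$$

Each $c_j$ is nonnegative on $[0,1]$. Also $c(a)\ge\sum_jc_j(a_j)$, with equality at $a^*$. For $i\in S$, define

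$$\xi^S_i=\sum_{j:\,p_j>0}\frac{\lambda_iw_{ij}}{p_j}\,c_j(a^*_j)\ge0.$$

If $p_j=0$, then (3) at $t=0$ gives $c_j(a^*_j)=0$. Hence $\xi^S(S)=\sum_jc_j(a_j^*)=C(S)$.

Now fix $T\subseteq S$. Let $\beta_j=\sum_{i\in T}\lambda_iw_{ij}/p_j$, with $\beta_j=0$ when $p_j=0$. The weights are nonnegative, so $\beta_j\in[0,1]$. If every rule in $T$ accepts $a$, then (3) and complementary slackness give

$$c(a)\ge\sum_j\beta_jc_j(a_j)\ge\xi^S(T)+\sum_{i\in T}\lambda_iw_i^\top(a-a^*)\ge\xi^S(T).$$

Thus $\xi^S(T)\le C(T)$.

For (i), we have $C(S\cup T)\le\xi^{S\cup T}(S)+\xi^{S\cup T}(T)\le C(S)+C(T)$.

For (ii), take any action, and let $T$ be the set of rules in $S$ that accept it. Its loss under $\nu$ is at least

$$C(T)+\nu(S\setminus T)\ge\xi^S(T)+\xi^S(S\setminus T)=C(S),$$

which is the loss of $a_S$. ∎

## B Proofs of Lemma 3.5 and Theorem 3.2

We use two observations. First, every belief $\mu$ satisfies

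$$y^\top\mu=m+\int_0^\infty\mu(N\setminus S_t)\,dt.\tag{4}$$

Second, let $0\le t<1$, and let $S$ be affordable with $1\in S\subseteq S_t$. If $y$ satisfies the dual constraint for $\nu_{S,1}$, then

$$C(S)\le y^\top\nu_{S,1}=m+\sum_{i\in S}(y_i-m)\xi_i^S\le m+tC(S).$$

Rearranging,

$$C(S)\le\frac m{1-t}.\tag{5}$$

**Proof of Lemma 3.5.** The point-mass tests give $y_i\ge C(\{i\})\ge0$. Fix $0\le t<1-2m$, so that $m/(1-t)<1/2$. For $i\in S_t$, subadditivity gives

$$C(\{1,i\})\le y_1+y_i\le2m+t<1.$$

The test for this pair applies, and (5) gives $C(\{1,i\})\le m/(1-t)$.

We show by induction on $i\in S_t$ that $C(\{1,\dots,i\})\le m/(1-t)$. The case $i=1$ was just proved. For $i>1$, the set is the union of $\{1,\dots,i-1\}$ and $\{1,i\}$, each of cost less than $1/2$. It is therefore affordable, and its test gives (5). This proves $C(S_t)\le m/(1-t)$. By (1),

$$\mu(N\setminus S_t)\ge\Phi(\mu)-\frac m{1-t}\qquad(0\le t<1-2m).\tag{6}$$

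Write $\Phi=\Phi(\mu)$. If $m\ge\Phi/2$, the last claim follows from (4). Otherwise, consider $0\le t<1-2m/\Phi$. Since $\Phi\le1$, inequality (6) applies, and its right side is at least $\Phi/2$. So (4) gives

$$y^\top\mu\ge m+\Big(1-\frac{2m}\Phi\Big)\frac\Phi2=\frac\Phi2.\qquad∎$$

**Proof of Theorem 3.2.** Let $\rho=2\sqrt2-2$. The safe beliefs are the union of the finitely many polytopes

$$P_S=\{\text{beliefs }\nu\text{ supported on }S:\ C(S)\le C(T)+\nu(N\setminus T)\ \ \forall T\subseteq N\},$$

and $\Phi=C(S)$ on $P_S$. Apply VAL-LP to the family of their vertices. We obtain $y$ with $y^\top\pi\le\mathrm{VAL}$ and $y^\top\nu\ge\Phi(\nu)$ for every safe $\nu$. It suffices to prove that

$$y^\top\mu\ge\rho\,c(a)\quad\text{whenever }a\text{ is a best response to }\mu.\tag{7}$$

Indeed, averaging (7) over the posteriors of any BIC policy gives $y^\top\pi\ge\rho\,\mathbb E[c(\sigma)]$.

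Suppose (7) fails. Let $A$ and $R$ be the sets of rules that accept and reject $a$. Put $\kappa=c(a)$ and $q=\mu(R)$, so that $\Phi(\mu)=\kappa+q\le1$. Since $y\ge0$, we have $\kappa>0$ and hence $q<1$.

*Step 1: restricting the parameters.* Let $W=\sum_{i\in R}\mu_iy_i$. Lemma 3.3 gives

$$\rho\kappa>y^\top\mu\ge(1-q)\kappa+W.$$

In particular, $q>1-\rho>0.17$. Since $\kappa\le1-q$, the AM–GM inequality gives

$$(1-q)\kappa+q^2\ge\kappa\Big(2(1-q)+\frac1{1-q}-2\Big)\ge\rho\kappa.$$

Hence $W<q^2$. As $W\ge qm$, it follows that $m<q$.

Lemma 3.5 gives $(\kappa+q)/2<\rho\kappa$. So $q<(2\rho-1)(1-q)$, which implies $q<0.4$. Finally $m>0$, since otherwise (4) and (6) would give $y^\top\mu\ge\Phi(\mu)\ge\kappa$.

*Step 2: most rules are jointly affordable.* Let $t_0=1-m/q$. Since $0<m<q<1/2$, we have $0<t_0<1-2m$. Lemma 3.5 then gives $C(S_{t_0})\le q$. Let $Q=R\setminus S_{t_0}$. From

$$q^2>W\ge qm+t_0\,\mu(Q)$$

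we get $\mu(Q)<q^2$. The complement $N\setminus Q=A\cup S_{t_0}$ has cost at most $\kappa+q\le1$.

For every $t\in[0,1)$, the set $S_t\setminus Q$ is therefore affordable and contains rule $1$. Applying (5) and (1) to it gives

$$\mu(N\setminus S_t)\ge\kappa+q-\frac m{1-t}-q^2.\tag{8}$$

*Step 3: integrating.* Restrict the integral in (4) to $[0,1-q]$. Use (6) for $t<1-2m$, and use (8) on the remainder, which has length $(2m-q)^+$. This gives

$$y^\top\mu\ge(1-q)(\kappa+q)+\psi(m),\qquad\psi(m)=m(1+\ln q)-q^2(2m-q)^+.$$

Because $1-q-\rho<0$ and $\kappa\le1-q$,

$$(1-q)(\kappa+q)-\rho\kappa\ge(1-q-\rho)(1-q)+q(1-q)=(1-\rho)(1-q).$$

The function $\psi$ is concave with $\psi(0)=0$, so $\psi(m)\ge\min\{0,\psi(q)\}$. Therefore

$$y^\top\mu-\rho\kappa\ge\min\{(1-\rho)(1-q),\,h(q)\},\qquad h(q)=1-\rho+\rho q+q\ln q-q^3.$$

On $(0,0.4]$ we have $h''(q)=1/q-6q>0$, so $h$ lies above its tangent at $0.2$. Direct evaluation gives $h(0.2)=0.0073\ldots$ and $h'(0.2)=0.0989\ldots$. Thus $h(q)\ge0.007-0.1\cdot0.03>0$ on $[0.17,0.4]$. This contradicts the failure of (7). ∎

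## C Proof of Theorem 4.1

Fix a deterministic solver for the shares. Every share belief then has polynomial bit length and is computable in polynomial time.

We use the following form of the ellipsoid method (Grötschel et al., 1988, Theorem 6.4.1). Given a separation oracle for a rational polyhedron, it finds a point or declares the polyhedron empty. Its running time is polynomial in the dimension and in a bound on the bit length of each defining inequality.

Given a rational $v\in[0,1]$, run the method on the inequality $y^\top\pi\le v$ together with the dual constraints of all share beliefs. At a query point $y$, check only this inequality and the at most $3n$ tests, and return a violated constraint if there is one. There are two outcomes.

- Some $y$ passes all checks. We stop, and Lemma 3.5 gives $v\ge y^\top\pi\ge\Phi(\pi)/2$.
- Every query is answered with a violated constraint. The run is then also a correct run for the polyhedron defined by the returned constraints, so that polyhedron is empty. Let $\mathcal F$ consist of the returned beliefs and the point masses. It has polynomial size, and VAL-LP for $\mathcal F$ has value greater than $v$.

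After $k$ bisection steps on $v$, starting from $[0,1]$ and the family of point masses, we hold a family of value at least $\Phi(\pi)/2-2^{-k}$. A basic optimal solution uses at most $n$ beliefs. Its value is therefore a rational whose bit length is polynomial in the input, independently of $k$. By (1), the same holds for $\Phi(\pi)$.

For a sufficiently large polynomial $k$, the value must consequently be at least $\Phi(\pi)/2$. Solving VAL-LP for this family gives the policy. ∎

## D Computational barriers

We prove Theorem 4.3 with a constant multiple of $\epsilon$ in place of $\epsilon$, which suffices. Fix a rational $\epsilon\in(0,1/4)$.

### D.1 Proof of Theorem 4.3(a)

We use a weak form of the theorem of Dinur et al. (2010). It is NP-hard to distinguish $n$-vertex graphs with a 3-colorable induced subgraph on at least $(1-\epsilon)n$ vertices from graphs with no independent set larger than $n/6$. By taking three disjoint copies and rotating colors, we may assume that the three color classes have equal size. We may also assume $n\ge6$.

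Create a feature and a rule for each vertex. Rule $i$ accepts exactly when $a_i=1$, the prior is uniform, and

$$c(a)=\max\Big\{\big(\tfrac12+\epsilon\big)\max_{\text{edges }ij}(a_i+a_j),\ \frac3n\sum_ia_i\Big\}.$$

Assumption 2.1 holds.

Suppose no independent set is larger than $n/6$. A best response accepted by exactly the rules in $T$ costs $c(\mathbf 1_T)\le1$. So $T$ is independent, and the cost is at most $1/2+\epsilon$. Hence $\mathrm{OPT}\le1/2+\epsilon$.

In the other case, let $I$ be a color class, so $1-\epsilon\le3|I|/n\le1$. Then $c(\mathbf 1_I)=3|I|/n$. Under the uniform belief on $I$, an action accepted by $k$ rules of $I$ has utility at most

$$k\Big(\frac1{|I|}-\frac3n\Big)\le1-\frac{3|I|}n.$$

The right side is the utility of $\mathbf 1_I$, so this belief is safe. Using the three such beliefs and disclosing the remaining rules gives $\mathrm{VAL}\ge(1-\epsilon)^2$. ∎

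### D.2 Proof of Theorem 4.3(b)

A Label Cover instance is a biregular bipartite graph on $V\cup U$, with a map $f_{vu}:\Sigma_V\to\Sigma_U$ on each edge. A labeling satisfies edge $vu$ if $f_{vu}$ maps the label of $v$ to that of $u$. For every $\eta>0$, there are constant alphabet sizes for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of edges (Arora et al., 1998; Raz, 1998).

**Parameters.** Choose a rational $B\in[2,3]$ with $(\ln B)/B\ge1/e-\epsilon$. Put

$$L=\lceil1/\epsilon\rceil,\qquad\delta=\epsilon^2/2,\qquad\zeta=\delta^3/8.$$

Choose $D$ so that $H=\sum_{k=1}^D1/k\ge6/(\zeta\delta)$, and take $\eta=1/D^2$. The weights $\omega_k=1/(kH)$, for $k=1,\dots,D$, sum to one.

**Construction.** There is a special feature $0$, and a feature $(v,s)$ for each $v\in V$ and $s\in\Sigma_V$. For an action $a$, let $M_v=\sum_sa_{v,s}$, and let $M$ be the average of $M_v$ over $V$. The cost is

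$$c(a)=\frac{c_0(a)}{1+\epsilon},\qquad c_0(a)=a_0+\frac MB.$$

The prior draws a rule as follows.

1. Draw $l$ uniformly from $\{1,\dots,L\}$, and let $p_l=\min\{1,L/(Bl)\}$.
2. Independently, draw a uniform $u\in U$ and independent uniform neighbors $v_1,\dots,v_D$ of $u$.
3. Form $J\subseteq\Sigma_U$ by including each label independently with probability $p_l$.

The rule accepts $a$ if $a_0+Y\ge1$, where

$$Y=\sum_{k=1}^D\omega_k\sum_{s:\,f_{v_ku}(s)\in J}a_{v_k,s}.$$

There are polynomially many rules, and all have nonnegative weights. Setting $a_0=1$ alone satisfies every rule, so $C(N)\le1/(1+\epsilon)$.

**Satisfiable instances have small OPT.** Let $a$ be the indicator of a satisfying labeling of $V$, with $a_0=0$. Then $c_0(a)=1/B$, and $a$ is accepted exactly when $J$ contains the label of $u$. This has probability

$$\frac1L\sum_lp_l\ge\int_0^1\min\Big\{1,\frac1{Bt}\Big\}dt-\frac1L\ge\frac{1+\ln B}B-\epsilon.$$

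By (2),

$$\mathrm{OPT}\le\Phi(\pi)\le1-\frac{\ln B}B+\epsilon\le1-\frac1e+2\epsilon.$$

**Unsatisfiable instances have large VAL.** Now suppose that no labeling satisfies more than an $\eta$ fraction of edges.

**Claim D.1.** Every action $a$ is accepted with probability at most $c_0(a)+\epsilon^2$.

*Proof.* We may assume $M\le3$ and $a_0<1-\delta$, since the claim is otherwise trivial. Define vectors $h_k\in\mathbb R_{\ge0}^{\Sigma_U}$ by

$$h_k(j)=\omega_k\sum_{s:\,f_{v_ku}(s)=j}a_{v_k,s}.$$

Put $h=\sum_kh_k$ and $Z=\|h\|_1$. By biregularity each $v_k$ is uniform on $V$, so $\mathbb EZ=M$. Given $l,u,v_1,\dots,v_D$, the score $Y=\sum_{j\in J}h(j)$ has mean $p_lZ$ and variance at most $\|h\|_2^2$.

Let $\mathcal E$ be the event that $\|h_k\|_1\le\zeta$ for all $k$. Since $\|h_k\|_1=M_{v_k}/(kH)$,

$$\Pr(\mathcal E^c)\le\sum_{k\ge1}\Pr_v(M_v>k\zeta H)\le\frac M{\zeta H}\le\frac\delta2.$$

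Let $P_v$ be the distribution on labels proportional to $(a_{v,s})_s$, chosen arbitrarily if $M_v=0$. For $k\ne k'$, let $\chi_{kk'}$ be the probability that independent labels from $P_{v_k}$ and $P_{v_{k'}}$ project to the same label of $u$.

Consider the following random labeling. Each $v$ draws a label from $P_v$. Each $u$ picks a random neighbor $v'$ and projects a fresh draw from $P_{v'}$. The expected fraction of satisfied edges is $\mathbb E\chi_{kk'}$, so $\mathbb E\chi_{kk'}\le\eta$.

On $\mathcal E$ we have $h_k^\top h_{k'}\le\zeta^2\chi_{kk'}$ and $\|h_k\|_2^2\le\zeta\|h_k\|_1$. Hence

$$\mathbb E\big[\|h\|_2^2\mathbf 1_{\mathcal E}\big]\le\zeta M+D^2\zeta^2\eta\le4\zeta.$$

Chebyshev's inequality now gives

$$\Pr(Y>p_lZ+\delta)\le\frac\delta2+\frac{4\zeta}{\delta^2}=\delta.$$

Put $\beta=1-a_0-\delta\in(0,1)$. Outside this exceptional event, acceptance requires $p_lZ\ge\beta$, and therefore $l/L\le Z/(B\beta)$. Since $l$ is independent of $Z$, the latter event has conditional probability at most

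$$\min\Big\{1,\frac Z{B\beta}\Big\}\le(1-\beta)+\beta\cdot\frac Z{B\beta}.$$

Taking expectations, the acceptance probability is at most $\delta+1-\beta+M/B=c_0(a)+2\delta$. ∎

Let $a$ be a best response to $\pi$, and let $q$ be its rejection probability. Comparing $a$ with the action that sets only $a_0=1$ gives $c_0(a)+(1+\epsilon)q\le1$. The claim gives $c_0(a)+q\ge1-\epsilon^2$. Together these imply $q\le\epsilon$ and $c_0(a)\ge1-2\epsilon$.

Recommend $a$ when the realized rule accepts it, and disclose the rule otherwise. By Lemma 3.3 this policy is valid and BIC. Therefore

$$\mathrm{VAL}\ge(1-q)\,c(a)\ge\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon}\ge1-4\epsilon.\qquad∎$$
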